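# A Short Proof of the Corrected Classification of Rooted Trees with Optimal Security Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agnarsson, Greenlaw, and Kantabutra asked which rooted trees admit an optimal security system for every choice of prizes when all penetration costs are one (P-models), and for every choice of costs when all prizes are one (C-models). Their main theorem answers both questions with the same list: rooted paths, stars, 3-caterpillars, and 4-spiders. We give a short, self-contained proof of the classification, together with a necessary correction. The list is exact when the root has at least two children, provided that the five-vertex path rooted at its center counts as a spider. In general one must also allow a path to be attached above the root. The proof consists of two explicit multisets of prizes, one sorting argument, a root-deletion step, and an identity exchanging costs and prizes.

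**Keywords:** cyber-security model, duality, exchange argument, optimal security system, rooted tree

## 1 Introduction

A layered defense can be described by a rooted tree with costs on its edges and prizes on its vertices. An attacker with a limited budget pays for a subtree containing the root and collects its prizes. The complexity of the attacker's problem is studied in [2], and the number of possible attacks in [1]. The defender's problem was introduced by Agnarsson, Greenlaw, and Kantabutra [3]: place given costs and prizes so as to minimize the attacker's gain for all budgets at once. Of the six articles in *Acta Cybernetica* 22(4), it is [3] that concerns us here.

The main result, [3, Theorem 7.2], classifies the trees on which such a placement always exists when either the costs or the prizes are all one. We know of no proof other than the original, which has three parts. Necessity is argued by analyzing two small trees and extending their weights to larger trees. Sufficiency is proved separately for paths, stars, caterpillars, and spiders. Finally, costs and prizes are related through equivalence classes under a group of affine maps.

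We shorten each part. For necessity we write down prizes that work directly on the whole tree, so no extension step is needed. For sufficiency one sorting argument covers stars, caterpillars, and spiders, and deleting the root accounts for paths. For the duality one identity is enough. We use no result of [3] in the proof.

The published statement needs a correction, since it overlooks trees whose root has a single child (Example 2.1). We prove the exact classification for all rooted trees. It contains the equivalence of the two models and the sufficiency of all four published types. It also contains the published necessity statement whenever the root has at least two children, with spiders understood as in the convention of Section 2.

Several ideas come from [3]. These are the use of conflicting budgets and the division of the excluded trees into two kinds (Section 5 there), the optimal placements (Theorems 6.1 and 6.2), the replacement of a leaf or a leg in an attack (Lemmas 6.1 and 6.2), and the passage to cheapest attacks with complemented weights (Proposition 7.1 and Lemma 7.2). Sorting by exchanges is the classical method for rearrangement inequalities [4, Chapter X]. What we add are the direct obstructions, the single sorting argument, and the correction.

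Section 2 sets up the model and deals with roots having one child. Sections 3 and 4 prove necessity and sufficiency for P-models. Section 5 transfers the result to C-models and states the classification as Theorem 5.1. Section 6 concludes.

## 2 Cyber-Security Model and Security Systems

Let $T$ be a finite tree with root $r$ and with $n\geq 0$ non-root vertices. The *level* of a vertex is its distance from $r$, and the *height* of $T$ is the largest level. We identify each edge with its end farther from $r$, so that costs and prizes both sit on the non-root vertices. All costs, prizes, and budgets are non-negative rationals.

**Definition 2.1.** A *cyber-security model* $(T,C,P)$ consists of $T$ and multisets $C$ of $n$ costs and $P$ of $n$ prizes. An *arrangement* of such a multiset places its elements on the non-root vertices, one on each. A *security system* (SS) is a pair of arrangements $c$ of $C$ and $p$ of $P$.

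An *attack* is a set $A$ of non-root vertices such that $A\cup\{r\}$ induces a subtree. Writing $c(A)$ and $p(A)$ for the sums over $A$, put
$$\mathrm{pr}^\star(B,c,p)=\max\{p(A): A \text{ is an attack and } c(A)\leq B\}.$$
An SS is *optimal* if, for every budget $B$, it minimizes $\mathrm{pr}^\star(B,c,p)$ among all SSs of the model. The model is a *P-model* if all costs are $1$, and a *C-model* if all prizes are $1$.

For $0\leq m\leq n$ let
$$F_p(m)=\max\{p(A): A \text{ is an attack and } |A|=m\}.$$
An attack extends to one of any larger size up to $n$, so $F_p$ is non-decreasing and $\mathrm{pr}^\star(B,\mathbf 1,p)=F_p(\min(\lfloor B\rfloor,n))$. Hence in a P-model, $p$ is optimal exactly when $F_p\leq F_q$ pointwise for every arrangement $q$ of $P$. We call $T$ *defensible* if every P-model on $T$ has an optimal SS. The one-vertex tree is trivially defensible.

**Definition 2.2.** A rooted tree is *basic* if its root has at least two children, its height is at most two, and at least one of the following holds:

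(a) at most one level-one vertex has children;

(b) every level-one vertex has at most one child.

CONVENTION: The basic trees of height one are the *rooted stars*. Those of height two are the *rooted 3-caterpillars* if (a) holds, and the *rooted 4-spiders* otherwise. In particular, the five-vertex path rooted at its center is a 4-spider. It is treated as one in [3, (5) and Example 7.1], although [3, Definition 5.4] excludes it.

**Lemma 2.1.** *Suppose that $r$ has exactly one child $u$, and let $T'$ be $T-r$, rooted at $u$. Then $T$ is defensible if and only if $T'$ is.*

*Proof.* The non-empty attacks on $T$ are the sets $\{u\}\cup A'$ with $A'$ an attack on $T'$. So if $p'$ is the restriction of $p$ to the non-root vertices of $T'$, then
$$F_p(m)=p(u)+F_{p'}(m-1)\qquad(1\leq m\leq n). \tag{1}$$

Let $T$ be defensible and let $P'$ be a multiset of prizes for $T'$. An optimal arrangement $p$ of $P'\cup\{0\}$ on $T$ minimizes $F_p(1)=p(u)$, so $p(u)=0$. By (1), $p'$ is optimal for $P'$.

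Conversely, let $T'$ be defensible. Swapping a smallest prize onto $u$ increases the prize of no attack, because every non-empty attack contains $u$. By (1), it is therefore optimal to put a smallest prize on $u$ and to arrange the rest optimally on $T'$. □

**Example 2.1.** Let $r$ have one child $u$, and let $u$ have two children, both leaves. Given prizes $p_1\leq p_2\leq p_3$, put $p_1$ on $u$. The values $F_p(1),F_p(2),F_p(3)$ are $p_1$, $p_1+p_3$, and $p_1+p_2+p_3$. None can be lowered, since in any arrangement some attack of size two contains the prize $p_3$. So this tree is defensible. It is a three-leaf star rooted at a leaf, which is none of the four types in [3, Theorem 7.2].

## 3 P-Models without Optimal Security Systems

In each of the two constructions below, two small budgets force the positions of the large prizes, and a third budget shows that those positions are not the best.

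**Theorem 3.1.** *If $T$ is defensible and its root has $k\geq 2$ children, then $T$ is basic.*

*Proof.* Suppose that $T$ is not basic, and let $h\geq 2$ be its height.

FIRST CASE: $h\geq 3$. Let $P$ consist of $k$ zeros, one prize $h$, and $n-k-1$ ones, and let $p$ be optimal. Fix a vertex $z$ on level $h$. Comparison with the arrangement that has the zeros on level one and $h$ on $z$ gives
$$F_p(1)=0,\qquad F_p(h-1)\leq h-1.$$
The first relation forces $p$ to spend all its zeros on level one. The second forces it to put the prize $h$ on level $h$. The path to that prize then gives $F_p(h)\geq 0+(h-2)+h=2h-2$.

Now take an arrangement with $h$ on $z$ and zeros on the ancestors of $z$ on levels one and two. The only attack of size $h$ containing $z$ is the path to $z$, which has prize at most $2h-3$. Every other attack of size $h$ has prize at most $h\leq 2h-3$. This contradicts the optimality of $p$.

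SECOND CASE: $h=2$. Since (a) and (b) both fail, some level-one vertex $u$ has $d\geq 2$ children, and another level-one vertex $v$ has a child. Let $P$ consist of one zero, $d$ threes, and $n-d-1$ ones, and let $p$ be optimal. Comparison with the arrangement that has the zero on $u$ and the threes on its children gives
$$F_p(1)\leq 1,\qquad F_p(2)\leq 3.$$
So $p$ puts every three on level two, directly below the only zero. Hence $F_p(d+1)\geq 3d$.

Now take an arrangement with $d-1$ threes below $u$ and one below $v$. An attack collecting all the threes has size at least $d+2$, so every attack of size $d+1$ has prize at most $3(d-1)+2<3d$. This again contradicts the optimality of $p$. □

**Remark.** One cannot instead pad an obstruction on a subtree with zero prizes, as proposed in [3, Observation 5.4], because the defender may move the new zeros. For instance, the tree with two legs of lengths one and three has no optimal arrangement of $\{0,0,1,1\}$ [3, Example 5.2]. Extend it to two legs of length three and add two zeros. Putting the ones on the leaves gives $F_p(1),\ldots,F_p(6)=0,0,1,1,1,2$. This is optimal, since every vertex lies in an attack of size three.

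## 4 P-Models with Optimal Security Systems

Let $T$ be basic. Number its non-root vertices $u_1,\ldots,u_n$ by listing first the level-one vertices with children, then the level-one leaves, and last the level-two vertices, in non-increasing order of their parents' indices.

**Theorem 4.1.** *Let $T$ be basic and numbered as above, and let the prizes of a P-model on $T$ be $p_1\leq\cdots\leq p_n$. Then the arrangement $p(u_i)=p_i$ is optimal.*

*Proof.* Let $q\neq p$ be an arrangement, and let $x=u_i$ be the first vertex at which it differs from $p$. Then some later vertex $y$ has $q(y)=p_i<q(x)$. We find an arrangement $q'$ that agrees with $p$ on $u_1,\ldots,u_i$ and satisfies $F_{q'}\leq F_q$. Repeating this step at most $n$ times gives $F_p\leq F_q$.

FIRST CASE: $y$ has a child. By the numbering so does $x$, and hence (b) holds. Interchange the two legs starting at $x$ and $y$, together with their prizes. This is an automorphism of $T$ fixing $u_1,\ldots,u_{i-1}$, so the resulting $q'$ is as required, with $F_{q'}=F_q$.

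SECOND CASE: $y$ is a leaf. Obtain $q'$ by swapping the prizes of $x$ and $y$. Given an attack $A$, we need an attack of the same size whose prize under $q$ is at least $q'(A)$. The set $A$ itself serves unless $y\in A$ and $x\notin A$. In that event $A^*=(A\setminus\{y\})\cup\{x\}$ has $q(A^*)=q'(A)$, and we are done if $A^*$ is an attack.

As $y$ is a leaf, $A^*$ can fail to be an attack only if the parent $x'$ of $x$ lies outside $A\cup\{r\}$. Then $x$ is on level two, and so is the later vertex $y$. The parent $y'$ of $y$ lies in $A$, so $y'\neq x'$ and (b) holds. Thus $y$ is the only child of $y'$, and $(A^*\setminus\{y'\})\cup\{x'\}$ is an attack of size $|A|$. In the numbering $y'$ precedes $x'$, which precedes $x$. Hence
$$q(y')=p(y')\leq p(x')=q(x'),$$
and this attack has prize at least $q(A^*)=q'(A)$ under $q$. □

## 5 Duality between P- and C-Models

**Lemma 5.1.** *Let $T$ be any rooted tree, and let $c$ and $p$ be arrangements of costs and prizes such that $c+p$ is a constant $K$. Then $c$ is optimal for its C-model if and only if $p$ is optimal for its P-model.*

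*Proof.* Let $G_c(m)$ be the least cost of an attack of size $m$, for $0\leq m\leq n$. Deleting a leaf from an attack does not raise its cost, so $\mathrm{pr}^\star(B,c,\mathbf 1)\geq m$ if and only if $G_c(m)\leq B$. Hence $c$ is optimal exactly when $G_c\geq G_{c'}$ pointwise for every rearrangement $c'$ of $c$. Now
$$G_{c'}(m)=Km-F_{K-c'}(m),$$
and $K-c'$ runs through all rearrangements $q$ of $p$. So the condition says that $F_p\leq F_q$ for all such $q$. □

The *core* of a rooted tree is what remains after repeatedly deleting a root that has exactly one child, with the child becoming the new root. Either the core is a single vertex, which happens exactly for paths rooted at an end, or its root has at least two children.

**Theorem 5.1.** *For every finite rooted tree $T$ the following are equivalent:*

1. *Every P-model on $T$ has an optimal SS.*
2. *Every C-model on $T$ has an optimal SS.*
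3. *$T$ is a rooted path, or its core is a rooted star, a rooted 3-caterpillar, or a rooted 4-spider (including the five-vertex path rooted at its center).*

*Proof.* Subtracting each element of a multiset from its largest element turns non-negative costs into non-negative prizes, and conversely. So Lemma 5.1 shows that 1 and 2 are equivalent. By Lemma 2.1, $T$ is defensible if and only if its core is. A one-vertex core is defensible, and by Theorems 3.1 and 4.1 any other core is defensible if and only if it is basic. So 1 and 3 are equivalent. □

If the root has at least two children, then $T$ is its own core and condition 3 is the list in [3, Theorem 7.2]. The trees missing from that list are precisely the basic trees with a path of positive length attached above the root.

## 6 Summary and Conclusions

We classified the rooted trees on which every P-model, or equivalently every C-model, has an optimal SS. The proof also constructs one. List the non-root vertices from the top down to the root of the core, and then list the rest of the core as in Section 4. Along this list, place the prizes in increasing order in a P-model, or the costs in decreasing order in a C-model.

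Two questions are suggested by the proof.

1. The obstructions in Section 3 use three distinct prize values. Which trees have an optimal SS for every P-model with only two?
2. How hard is it to decide whether one given P-model has an optimal SS?
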